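# A Short Convergence Proof for a Rate Control Algorithm for Multirate Multicast Sessions

Claude

*Autonomous unpublished manuscript*

Abstract— **In multirate multicasting, the load that a session places on a link is the largest rate among its downstream receivers. Kar, Sarkar and Tassiulas gave a distributed algorithm for maximizing the total receiver utility in this setting, and showed that it converges to the optimal rates. In this paper, we give a short, self-contained proof of their theorem. We assume that the problem is feasible, that the utilities are strictly concave and continuously differentiable with slopes at most $A$, and that the step-sizes tend to zero and have an infinite sum. The penalty scaling factor can be any positive $K\ge A\bar R$, where $\bar R$ is the size of the largest group. The proof consists of two elementary inequalities for the total link overload and one scalar recursion. It uses no auxiliary optimization problem, Lagrange multipliers or subdifferential calculus.**

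Keywords— **Flow control, Multirate multicast, Convergence, Error bounds.**

## I. Introduction

A multirate multicast session can serve each of its receivers at a different rate. When several sessions share a network, a natural objective, following Kelly [3], is to maximize the sum of the receiver utilities within the link capacities. The capacity constraints then involve maxima of receiver rates. A receiver that slows down may therefore bring no relief to a congested link.

Kar, Sarkar and Tassiulas [1] proposed an algorithm in which a congested link charges one unit of penalty to each session that uses it. The session passes this unit down to its fastest receivers. Each receiver raises its rate in proportion to its marginal utility, and lowers it in proportion to $K$ times its penalty. The main theorem of [1] states that, for strictly concave utilities and suitably diminishing step-sizes, the rates converge to the optimum whenever $K>A\bar R$. Here $A$ bounds the marginal utilities and $\bar R$ is the largest group size.

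The proof in [1] identifies the algorithm as a subgradient method for a penalized problem. The threshold $A\bar R$ comes from a lemma asserting that the penalized and original problems have the same solution. The proof of that lemma is deferred to a technical report [2].

In this paper, we prove the theorem directly. The main step is an explicit way of making any rate vector feasible: each link divides its overload among its sessions and caps their rates accordingly. One cap affects at most $\bar R$ receivers, and each of them loses at most $A$ per unit of rate. This explains the threshold. With no extra work, the argument also covers $K=A\bar R$ and fractional splitting of the penalties.

Sections II–IV describe the problem, our approach and the algorithm. Section V states the results, Section VI discusses earlier work, and Section VII concludes. The complete proof of the main theorem is in Appendix I, and two side results are proved in Appendix II.

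## II. Problem Statement

We use the model of [1]. The network has a finite set $L$ of links, with capacities $c_l$, and carries a finite set $M$ of sessions. Session $m$ uses a fixed tree, whose root is its source and whose leaves form its receiver set $R_m$. Nodes of different sessions are regarded as distinct. Let $R=\bigcup_m R_m$, let $\bar R=\max_m|R_m|$, and let $S_l$ be the set of receivers whose paths contain link $l$.

The rate $x_r$ of receiver $r$ lies in $X_r=[b_r,B_r]$, where $0\le b_r\le B_r<\infty$. Its utility $U_r$ is concave and continuously differentiable on $X_r$. Write $X_R=\prod_r X_r$ and $U(x)=\sum_r U_r(x_r)$. The problem is

$$\mathbf P:\qquad \text{maximize } U(x) \text{ over } x\in X_R,\quad\text{subject to}\quad \sum_{m\in M}\ \max_{r\in S_l\cap R_m}x_r\le c_l\quad\forall\, l\in L, \tag{1}$$

where an empty maximum is zero.

## III. Preliminaries

### A. Terminology

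A *junction node* is a node, other than the source, at which a session tree branches. Let $\tilde R$ be the set of junction and receiver nodes. The *parent* $\pi_j$ of $j\in\tilde R$ is the nearest junction or source node above it. For a junction node $j$, let $C_j=\{i:\pi_i=j\}$ be its set of *children*.

For $j\in\tilde R$, let $T_j$ be the set of receivers in the subtree rooted at $j$. Thus $|T_j|\le\bar R$, and $T_r=\{r\}$ for a receiver $r$. We extend every rate vector $z=(z_r,\ r\in R)$ to $\tilde R$ by

$$z_j=\max_{r\in T_j}z_r .$$

This convention applies in particular to the vector $b$ of minimum rates.

Let $\tilde S_l$ contain, for each session using link $l$, the first node of $\tilde R$ downstream of $l$ in that session. Define

$$g_l(x)=\sum_{j\in\tilde S_l}x_j-c_l,\qquad P(x)=\sum_{l\in L}g_l(x)^+, \tag{2}$$

where $s^+=\max\{s,0\}$. The constraint of link $l$ in (1) reads $g_l(x)\le0$. We call $P(x)$ the *total overload*.

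### B. Solution Approach

The algorithm moves the rate vector $x$ in the direction $\nabla U(x)-Kp$, where $p$ is the vector of penalties. We show that the optimal solution $x^*$ satisfies

$$U(x)-U(x^*)\ \le\ KP(x)\ \le\ K\langle p,\,x-x^*\rangle. \tag{3}$$

The first inequality comes from capping the rates, and the second from following each unit of penalty down its tree. By (3), the drift towards $x^*$ is at least the gap at $x^*$ between $U$ and its tangent plane at $x$. Strict concavity makes this gap positive for $x\neq x^*$, and convergence follows.

## IV. The Optimization Algorithm

### A. The Iteration

We recall the algorithm of [1]. Let $x$ be the current rate vector. The congestion indicator of link $l$, and the number of congested links between $\pi_j$ and $j$, are

$$\varepsilon_l=\begin{cases}1&\text{if } g_l(x)>0\\ 0&\text{otherwise,}\end{cases}\qquad\qquad e_j=\sum_{l:\ j\in\tilde S_l}\varepsilon_l. \tag{4}$$

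(Equation (3) of [1] shows an extra sum over sessions, which $\tilde S_l$ already accounts for. We follow the link algorithm in Section VI-B of [1].)

Every child $i$ of a junction node has a *splitting factor* $\alpha_i$. For $r\in T_j$, let $w_{jr}$ be the product of the splitting factors on the path from $j$ to $r$, excluding $j$ and including $r$, with $w_{rr}=1$. The *congestion penalty* of receiver $r$ is

$$p_r=\sum_{j:\ r\in T_j}w_{jr}\,e_j. \tag{5}$$

A superscript $(n)$ marks the value of a quantity at step $n$. Starting from any $x^{(1)}\in X_R$, the rates are updated by

$$x_r^{(n+1)}=\Big[\,x_r^{(n)}+\lambda_n\big(U_r'(x_r^{(n)})-Kp_r^{(n)}\big)\Big]_{X_r}. \tag{6}$$

Here $K>0$ is the *penalty scaling factor*, $\lambda_n>0$ is the step-size, and $[s]_{X_r}$ is the point of $X_r$ nearest to $s$.

### B. Conditions on the Splitting Factors

The factors may be chosen afresh at each step, subject to the following conditions for every junction node $j$ and every $i\in C_j$:

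$$\alpha_i\ge0,\qquad \sum_{k\in C_j}\alpha_k=1, \tag{7}$$

$$\alpha_i=0\quad\text{if } x_i<x_j. \tag{8}$$

The analysis in [1] treats factors in $\{0,1\}$, and remarks that the results extend to fractional factors. Our proof does not distinguish between the two cases.

## V. Convergence Analysis

### A. Assumptions

*Assumption 1 (Feasibility):* $g_l(b)\le0$ for all $l\in L$.

*Assumption 2 (Bounded slope):* $U_r'\le A$ on $X_r$ for all $r\in R$.

*Assumption 3 (Strict concavity):* Each $U_r$ is strictly concave on $X_r$.

These are the assumptions of [1], except that we omit the bound on $U_r''$ that accompanies Assumption 3 there. The feasible set of $\mathbf P$ is nonempty, compact and convex, so $\mathbf P$ has a unique optimal solution $x^*$.

### B. Exact Convergence with Diminishing Step-Sizes

Consider step-sizes with

$$\lambda_n\to0,\qquad\sum_{n=1}^\infty\lambda_n=\infty. \tag{9}$$

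**Theorem 1:** *Let Assumptions 1–3 hold, and let $K>0$ satisfy $K\ge A\bar R$. If the splitting factors satisfy (7)–(8) and the step-sizes satisfy (9), then the rate vectors $x^{(n)}$ generated by (4)–(6) converge to $x^*$.*

The proof is in Appendix I. Theorem 1 of [1] is the case of $K>A\bar R$ and factors in $\{0,1\}$. No smaller threshold depending only on $A$ and $\bar R$ is possible.

**Proposition 1:** *For every $A>0$, integer $\bar R\ge1$ and $0<K<A\bar R$, there is an instance with largest group size $\bar R$, satisfying Assumptions 1–3, in which no sequence obeying (4)–(9) converges to $x^*$.*

### C. Approximate Convergence with Constant Step-Sizes

The same proof gives the constant step-size result of [1] for each fixed $K$.

**Theorem 2:** *Let Assumptions 1–3 hold, and fix $K>0$ with $K\ge A\bar R$. There is a function $\delta(\lambda)$, depending on the instance and on $K$, such that $\delta(\lambda)\to0$ as $\lambda\to0^+$, and every sequence obeying (4)–(8) with $\lambda_n\equiv\lambda$ satisfies*

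$$\limsup_{n\to\infty}\|x^{(n)}-x^*\|\le\delta(\lambda).$$

Proposition 1 and Theorem 2 are proved in Appendix II.

## VI. Related Work

The algorithm, its convergence theorem and the constant $A\bar R$ are due to Kar, Sarkar and Tassiulas [1], [2]. Deb and Srikant [4] independently developed a related primal algorithm with a different congestion signal.

The only earlier proof of the theorem that we know is that of [1] and [2]. It has three parts, which we compare with ours in turn.

The first part, Lemma 2 of [1], shows that $x^*$ is the maximizer of $U-KP$ over $X_R$. The discussion following that lemma calls the rigorous proof "quite complex" and refers to [2]. We have not been able to consult the text of [2], and rely on this description. The general exact penalty theorems [5], [6], [7] express their thresholds through Lagrange multipliers, which would still have to be bounded to obtain $A\bar R$. Our Lemma 1 replaces this part by one explicit construction. The underlying principle is classical: an error bound in the sense of Hoffman [8], together with a Lipschitz objective, yields an exact penalty (see [9], [10], [11]). What we supply is the capping argument, which gives the error bound with constant $\bar R$.

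The second part, Lemma 3 of [1], shows that the update direction is a subgradient, by applying the rules for sums and maxima to two families of auxiliary vectors. Our Lemma 2 is a consequence of that fact. It is the only consequence needed, and we verify it by a direct summation.

The third part is a subgradient convergence argument in the manner of Poljak [12] and Shor [13]. It invokes a theorem on the level sets of convex functions, extracts the times at which the iterates visit a level set, and treats three cases. We keep the standard squared-distance estimate of [12], [13], but measure the drift by the Bregman distance [14] of $-U$. The estimate then reduces to a linear recursion of a familiar kind [15]. We claim no novelty for these tools. General constant step-size results in the spirit of Theorem 2 can be found in [16], [17].

## VII. Concluding Remarks

The structure of the network enters the convergence proof only through the two inequalities in (3) and the boundedness of the penalties. The first inequality does not involve the algorithm, and the second uses nothing about $x^*$ except its feasibility. Under the assumptions of Theorem 1, the proof therefore applies to any bounded congestion feedback that satisfies the second inequality. Like the analysis in [1], it concerns the synchronous iteration with continuous rates, and does not address feedback delays or rounding to layers.

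## References

[1] K. Kar, S. Sarkar, L. Tassiulas, "A Scalable, Low-Overhead Rate Control Algorithm for Multirate Multicast Sessions", *IEEE Journal on Selected Areas in Communications*, vol. 20, no. 8, 2002.

[2] K. Kar, S. Sarkar, L. Tassiulas, "A Low-Overhead Rate Control Algorithm for Maximizing Aggregate Receiver Utility for Multirate Multicast Sessions", Technical Report ISR TR 2000-52, University of Maryland, 2000.

[3] F. P. Kelly, "Charging and Rate Control for Elastic Traffic", *European Transactions on Telecommunications*, vol. 8, no. 1, 1997, pp. 33-37.

[4] S. Deb, R. Srikant, "Congestion Control for Fair Resource Allocation in Networks with Multicast Flows", *Proceedings of the IEEE Conference on Decision and Control*, 2001, pp. 1911-1916.

[5] I. I. Eremin, "The Penalty Method in Convex Programming", *Soviet Math. Doklady*, vol. 8, pp. 459-462.

[6] W. I. Zangwill, "Non-Linear Programming via Penalty Functions", *Management Science*, vol. 13, 1967, pp. 344-358.

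[7] D. P. Bertsekas, "Necessary and Sufficient Conditions for a Penalty Method to be Exact", *Mathematical Programming*, vol. 9, 1975, pp. 87-99.

[8] A. J. Hoffman, "On Approximate Solutions of Systems of Linear Inequalities", *Journal of Research of the National Bureau of Standards*, vol. 49, 1952, pp. 263-265.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[10] J. V. Burke, "An Exact Penalization Viewpoint of Constrained Optimization", *SIAM Journal on Control and Optimization*, vol. 29, no. 4, 1991, pp. 968-998.

[11] J. J. Ye, "The Exact Penalty Principle", *Nonlinear Analysis*, vol. 75, 2012.

[12] B. T. Poljak, "A General Method of Solving Extremum Problems", *Soviet Math. Doklady*, vol. 8, no. 3, 1967, pp. 593-597.

[13] N. Z. Shor, *Minimization Methods for Non-differentiable Functions*, Springer-Verlag, 1985.

[14] L. M. Bregman, "The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming", *USSR Computational Mathematics and Mathematical Physics*, vol. 7, no. 3, 1967, pp. 200-217.

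[15] B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987.

[16] K. C. Kiwiel, "Convergence of Approximate and Incremental Subgradient Methods for Convex Optimization", *SIAM Journal on Optimization*, vol. 14, 2004, pp. 807-840.

[17] N. Dwork, C. Tsao, J. Balbás, C. Coleman, J. M. Pauly, "Bounds on the Distance of Subgradient Trajectories to the Optimal Set", arXiv:2611.31773, 2026.

## Appendix I: Proof of Theorem 1

The hypotheses of Theorem 1 are in force throughout. The two lemmas are the two halves of (3).

**Lemma 1:** *For every $x\in X_R$, we have $U(x)-U(x^*)\le KP(x)$.*

*Proof:* By Assumption 1, $g_l(x)\le\sum_{j\in\tilde S_l}(x_j-b_j)$, and the terms of this sum are nonnegative. So the overload of each link can be divided among its sessions as

$$g_l(x)^+=\sum_{j\in\tilde S_l}t_{lj},\qquad 0\le t_{lj}\le x_j-b_j.$$

For each $l\in L$ and $j\in\tilde S_l$, impose the cap $x_j-t_{lj}$ on the receivers in $T_j$. Let $y_r$ be the minimum of $x_r$ and all caps imposed on $r$.

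A cap on $r\in T_j$ is at least $b_j\ge b_r$, so $b\le y\le x$. Also $y_j\le x_j-t_{lj}$ for $j\in\tilde S_l$, so $g_l(y)\le g_l(x)-g_l(x)^+\le0$. Hence $y$ is feasible.

The cap $x_j-t_{lj}$ applies to at most $\bar R$ receivers. It lies at most $t_{lj}$ below the rate $x_r$ of each of them, because $x_r\le x_j$. Summing over the caps gives $\sum_r(x_r-y_r)\le\bar R\,P(x)$. Since $U_r'\le A\le K/\bar R$,

$$U(x)-U(x^*)\ \le\ U(x)-U(y)\ \le\ \frac K{\bar R}\sum_{r\in R}(x_r-y_r)\ \le\ KP(x).\qquad\square$$

**Lemma 2:** *If $p$ is computed from $x\in X_R$ by (4)–(5), with factors satisfying (7)–(8), then $P(x)\le\langle p,x-x^*\rangle$.*

*Proof:* The number $w_{jr}$ is the share that reaches $r$ when one unit placed at $j$ is split down the tree. By (7), these shares are nonnegative and sum to 1 over $r\in T_j$. By (8), a positive share passes only to children that have their parent's rate, so $w_{jr}>0$ implies $x_r=x_j$. Moreover, $x_r^*\le x_j^*$ for $r\in T_j$, and $\sum_{j\in\tilde S_l}x_j^*\le c_l$. Therefore

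$$\begin{aligned}\langle p,x-x^*\rangle&=\sum_{l\in L}\varepsilon_l\sum_{j\in\tilde S_l}\sum_{r\in T_j}w_{jr}(x_r-x_r^*)\\ &\ge\sum_{l\in L}\varepsilon_l\sum_{j\in\tilde S_l}(x_j-x_j^*)\ \ge\ \sum_{l\in L}\varepsilon_l\,g_l(x)\ =\ P(x).\qquad\square\end{aligned}$$

**Proof of Theorem 1:** By the two lemmas, the direction $v=\nabla U(x)-Kp$ at any $x\in X_R$ satisfies

$$\langle v,x^*-x\rangle\ \ge\ U(x)+\langle\nabla U(x),x^*-x\rangle-U(x^*)\ =:\ D(x).$$

Since $\nabla U$ is continuous on the compact set $X_R$ and $0\le p_r\le|L|$, there is a constant $V>0$ with $\|v\|\le V$ for all such directions. Put $d_n=\|x^{(n)}-x^*\|^2$. The projection in (6) moves no coordinate away from $x_r^*$, so

$$d_{n+1}\ \le\ \|x^{(n)}+\lambda_nv^{(n)}-x^*\|^2\ \le\ d_n-2\lambda_nD(x^{(n)})+V^2\lambda_n^2. \tag{10}$$

The function $D$ is continuous and $D(x^*)=0$. It is positive elsewhere, because a strictly concave function lies strictly below a tangent plane away from the point of contact. Hence, given $\sigma>0$, there is an $\eta>0$ such that

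$$2D(x)\ \ge\ \eta\,\big(\|x-x^*\|^2-\sigma\big)\qquad\forall\,x\in X_R. \tag{11}$$

Indeed, take $\eta$ to be a positive lower bound for $2D(x)/\|x-x^*\|^2$ on the compact subset of $X_R$ where $\|x-x^*\|^2\ge\sigma$. Outside that subset, the right side of (11) is negative.

For all large $n$ we have $\lambda_n\le\min\{1/\eta,\ \eta\sigma/V^2\}$, and then (10) and (11) give

$$d_{n+1}-2\sigma\ \le\ (1-\eta\lambda_n)\,(d_n-2\sigma). \tag{12}$$

These factors $1-\eta\lambda_n$ lie between $0$ and $e^{-\eta\lambda_n}$, so their product tends to zero by (9). Iterating (12) gives $\limsup_n d_n\le2\sigma$. As $\sigma>0$ was arbitrary, $x^{(n)}\to x^*$. $\square$

## Appendix II: Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1:** Take one session with $\bar R$ receivers. They share a link of capacity 1, after which each has its own link of capacity 2. Let $X_r=[0,2]$ and $U_r(s)=As-\theta s^2$, where $\theta>0$ is so small that $\kappa=\bar R(A-4\theta)-K$ is positive. Then $0<A-4\theta\le U_r'\le A$, Assumptions 1–3 hold, and $x^*=(1,\dots,1)$.

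Only the shared link can be congested, so $\sum_rp_r\le1$. Suppose that $x^{(n)}\to x^*$. Since $x^*$ is interior to $X_R$, the projection in (6) is eventually inactive. From then on, $\sum_rx_r^{(n)}$ grows by at least $\kappa\lambda_n$ at step $n$. By (9), this contradicts the boundedness of $X_R$. $\square$

**Proof of Theorem 2:** Let $\delta(\lambda)$ be the supremum of $\limsup_n\|x^{(n)}-x^*\|$ over all sequences obeying (4)–(8) with constant step-size $\lambda$. It is finite because $X_R$ is bounded.

Fix $\sigma>0$. The constants $V$ and $\eta$ in Appendix I do not depend on the starting point, the splitting factors or the step-sizes. If $\lambda\le\min\{1/\eta,\ \eta\sigma/V^2\}$, then (12) holds at every step of every such sequence, and so $\delta(\lambda)\le\sqrt{2\sigma}$. Hence $\delta(\lambda)\to0$ as $\lambda\to0^+$. $\square$
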